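\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title[Optimal rates for constrained Markov chains]{Optimal Rates for Constrained Monte Carlo Markov Chains on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cerqueti and De Santis proved that every distribution on a finite connected graph is the almost sure limit of the empirical distribution of a nonhomogeneous Markov chain moving along the edges. We determine the best speed of this convergence when the support of the target is disconnected. On a graph of diameter $D$ we construct a chain with reversible transition matrices whose law tends to the target and whose empirical error is almost surely $O((D^2\log\log t/t)^{1/3})$. For every such target, no Markov chain whose law tends to it achieves a smaller order in $t$. The dependence on $D$ is also optimal. If either the Markov property or the convergence of the law is dropped, the optimal order becomes $t^{-1/2}$.
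\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo methods approximate a distribution by the fractions of time that a chain spends in its states. In the classical schemes (see \cite{hastings,metropolis}) the chain is homogeneous and, on a finite space, the mean error after $t$ steps is $O(t^{-1/2})$. The situation changes when a graph prescribes the admissible moves and the support of the target is disconnected in that graph. The chain must then keep crossing states of zero mass, and every crossing adds to the error.

This problem was posed by Cerqueti and De Santis \cite{CDS}. Their main result, \cite[Theorem 1]{CDS}, gives a nonhomogeneous chain whose empirical distribution converges almost surely to the target. They leave the speed of convergence for future research. On a graph with $N$ nodes the mean error of their chain is at least of order $t^{-1/(5N)}$ (see Remark \ref{rem:CDS}).

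Empirical distributions of slowly cooled chains have been studied in other settings. Gantert \cite{gantert} proved laws of large numbers for simulated annealing. Bouguet and Cloez \cite{BC} considered chains whose jump probabilities vanish at a common speed $\eps_t$, and found fluctuations of order $(t\eps_t)^{-1/2}$. Their hypotheses force the limit to have connected support. Bena\"im, Bravo and Faure \cite{BBF} treat general chains with rare transitions. For matrices of the kind used below, whose energy barrier is one, the best mean error given by \cite[Theorem 1]{BBF} is $t^{-1/4}$ up to logarithms.

Other works ask how to design a chain on a given graph. Olesker-Taylor and Zanetti \cite{OZ} showed that, after perturbing the target by $\eps$, one can obtain a relaxation time $O(D^2/\eps)$, where $D$ is the diameter. They weight each edge of a breadth-first spanning tree by the mass below it, and we borrow this idea. Ding and Anantharam \cite{DA} accelerate the convergence of the empirical distribution by means of history-dependent walks. They start from an irreducible matrix that preserves the target, and no such matrix is available here.

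Balancing a bias $\eps$ against the fluctuations $(t\eps)^{-1/2}$ of \cite{BC} suggests the exponent $1/3$ for a well designed cooled chain. We confirm this, with the exact logarithmic correction. The harder part is to prove that no other sequence of transition matrices, however irregular, does better while still sampling from the target.

We now fix the notation. Throughout, $G=(\calS,E)$ is a connected graph with $N\ge2$ nodes, $N<\infty$, and diameter $D$. The target is a distribution $\mu$ on $\calS$, and
$$
\calS_+=\{s:\mu(s)>0\},\qquad \calS_0=\calS\setminus\calS_+,\qquad \mu_*=\min_{s\in\calS_+}\mu(s).
$$
The subgraph induced by $\calS_+$ is $G[\calS_+]$. For a process $X=(X(t):t\in\N)$ on $\calS$, let $\nu_t$ be the law of $X(t)$ and let
$$
L_t(B)=\frac1t\sum_{m=0}^{t-1}\one_{\{X(m)\in B\}},\qquad B\subset\calS,
$$
be its empirical distribution. We use the distance $\|\lambda-\mu\|=\max_B|\lambda(B)-\mu(B)|$ and the abbreviations
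$$
\Delta_t=t\,\|L_t-\mu\|,\qquad \varphi(t)=t^{2/3}(\log\log t)^{1/3}.
$$

\begin{definition}
As in \cite{CDS}, a process $X$ is \emph{consistent} with $G$ if almost surely, for all $t$, either $X(t+1)=X(t)$ or $\{X(t),X(t+1)\}\in E$. A \emph{sampler} is a possibly nonhomogeneous Markov chain on $\calS$ that is consistent with $G$ and satisfies $\nu_t\to\mu$.
\end{definition}

The chain of \cite{CDS} is a sampler. The definition requires no reversibility, no regularity in time, and no speed for $\nu_t\to\mu$. We answer the following question.

\begin{itemize}
\item[\textbf{Q:}] \emph{When $G[\calS_+]$ is not connected, how fast can $\|L_t-\mu\|$ tend to zero for a sampler, and how fast for an arbitrary process consistent with $G$?}
\end{itemize}

\section{Main results}

Suppose that $G[\calS_+]$ is not connected. The answer to \textbf{Q} has four parts.
\begin{itemize}
\item[$(i)$] There is a sampler with almost sure error $O((D^2\log\log t/t)^{1/3})$, and one with mean error at most $8(ND/t)^{1/3}$ at all times (Theorem \ref{th:upper}).
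\item[$(ii)$] For every such $G$ and $\mu$, no sampler improves the order in $t$ of either bound. On paths, both bounds are sharp up to a universal factor (Theorem \ref{th:lower}).
\item[$(iii)$] No consistent process has error $o(t^{-1/2})$ (Theorem \ref{th:sqrt} part a.).
\item[$(iv)$] The order $t^{-1/2}$ is attained by a Markov chain whose law does not converge, and by a process with finite memory whose law tends to $\mu$ (Theorem \ref{th:sqrt} parts b. and c.).
\end{itemize}

We use two classical inequalities for a martingale $M_n=\xi_1+\dots+\xi_n$, $M_0=0$, with predictable quadratic variation $\langle M\rangle$. If $|\xi_j|\le b$ for all $j$, Freedman's inequality \cite[Theorem 1.6]{freedman} gives
\begin{equation}\label{freedman}
\PP\big(|M_n|\ge x\text{ and }\langle M\rangle_n\le V\text{ for some }n\big)\le 2\exp\Big(-\frac{x^2}{2(V+bx)}\Big),\qquad x,V>0.
\end{equation}
Burkholder's inequality \cite[Theorem 3.1]{burkholder} states that
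\begin{equation}\label{burkholder}
x\,\PP\big(\xi_1^2+\dots+\xi_n^2>x^2\big)\le 3\,\EE|M_n|,\qquad x>0.
\end{equation}

\subsection{Construction of the sampler}

We begin with item $(i)$. Here $\mu$ is arbitrary. Fix a root and a breadth-first spanning tree $\calT$ of $G$. For an edge $e=\{x,y\}$ of $\calT$, let $\calT_e$ be the set of nodes that $e$ separates from the root, and put
$$
c(e)=c(x,y)=\frac18\Big(\frac{\mu(\calT_e)}{D}+\frac1N\Big).
$$
Set $c(x,y)=0$ for all other pairs, and $\eta(x)=2\sum_y c(x,y)$. Each node lies in at most $D$ of the sets $\calT_e$, so
\begin{equation}\label{mass}
\sum_e\mu(\calT_e)\le D,\qquad \eta(\calS)=4\sum_e c(e)\le 1.
\end{equation}
Given a positive nonincreasing sequence $(\eps_t:t\in\N)$, define
\begin{equation}\label{kernel}
\mu_t=\mu+\eps_t\eta,\qquad P_t(x,y)=\frac{\eps_t\,c(x,y)}{\mu_t(x)}\quad\text{for }x\ne y,
\end{equation}
and choose $P_t(x,x)$ so that the rows sum to one. Then $P_t(x,x)\ge1/2$, and $P_t$ is reversible with respect to $\pi_t=\mu_t/\mu_t(\calS)$. In this subsection $X$ is a Markov chain with transition matrix $P_t$ at time $t$. It is consistent with $G$.

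For $g:\calS\to\mathbb R$, write $\osc g=\max g-\min g$ and
$$
\calL g(x)=\sum_y c(x,y)\big(g(x)-g(y)\big),\qquad
\calE(g)=\sum_{\{x,y\}\in E}c(x,y)\big(g(x)-g(y)\big)^2 .
$$
Thus $\calE(g)=\sum_x g(x)\calL g(x)$ and $g-P_tg=\eps_t\calL g/\mu_t$. Any two nodes are joined in $\calT$ by at most $2D$ edges, each of weight at least $1/(8N)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{osc}
(\osc g)^2\le\rho\,\calE(g),\qquad\text{where }\rho=16ND.
\end{equation}

The analysis relies on the standard method of the Poisson equation, also used in \cite{BC}. With the choice \eqref{kernel}, one equation serves for all times.

\begin{lemma}\label{lem:poisson}
For each distribution $\lambda$ on $\calS$ there is $g^\lambda$ such that $\calL g^\lambda=\lambda-\mu$, $\osc g^\lambda\le\rho$ and $\calE(g^\lambda)\le\rho$. For $B\subset\calS$, the function $g_B=\sum_{s\in B}\mu(s)g^{\delta_s}$ satisfies
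$$
\calL g_B(x)=\mu(x)\big(\one_B(x)-\mu(B)\big),\qquad \calE(g_B)\le 8D^2.
$$
\end{lemma}

\begin{proof}
The matrix $\calL$ is symmetric and its kernel consists of the constants, so $g^\lambda$ exists. We have $\calE(g^\lambda)=\sum_x g^\lambda(x)(\lambda(x)-\mu(x))\le\osc g^\lambda$. Together with \eqref{osc}, this gives both bounds on $g^\lambda$.

The formula for $\calL g_B$ follows by linearity. Summing it over $\calT_e$, where $e=\{x,y\}$, gives $c(e)|g_B(x)-g_B(y)|\le\mu(\calT_e)$. Hence, by \eqref{mass},
\[
\calE(g_B)\le\sum_e\frac{\mu(\calT_e)^2}{c(e)}\le 8D\sum_e\mu(\calT_e)\le 8D^2.\qedhere
\]
\end{proof}

For any $g$ and any positive nondecreasing sequence $(b_m)$, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{m<t}b_m(g-P_mg)(X(m))-M_t\Big|\le b_{t-1}\osc g,
\end{equation}
where $M_t=\sum_{m<t}b_m\big(g(X(m+1))-P_mg(X(m))\big)$. This is a martingale whose increments up to time $t$ are bounded by $b_{t-1}\osc g$.

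\begin{lemma}\label{lem:occupation}
Let $\lambda$ be a finite measure on $\calS$, let $(b_m)$ be positive and nondecreasing, and put
$$
Z_t=\sum_{m<t}b_m\eps_m\frac{\lambda(X(m))}{\mu_m(X(m))}.
$$
Then $\EE Z_t\le\lambda(\calS)\big(\sum_{m<t}b_m\eps_m+\rho\, b_{t-1}\big)$, and almost surely
$$
Z_t\le\lambda(\calS)\sum_{m<t}b_m\eps_m+O\big(b_{t-1}\sqrt{t\log t}\,\big).
$$
\end{lemma}

\begin{proof}
We may assume $\lambda(\calS)=1$. Since $\mu\le\mu_m$, we have $\eps_m\lambda/\mu_m\le g^\lambda-P_mg^\lambda+\eps_m$. Now apply \eqref{abel}. The martingale has mean zero, and it is almost surely $O(b_{t-1}\sqrt{t\log t})$ by \eqref{freedman} and the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\mu$ be any distribution on $\calS$, and let $X$ have transition matrices \eqref{kernel} and any initial distribution. In both of the following cases $X$ is a sampler.
\begin{itemize}
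\item[a.] If $\eps_t=\big(8D^2\log\log(t+16)/(t+16)\big)^{1/3}$, then
$$
\limsup_{t\to\infty}\Big(\frac{t}{\log\log t}\Big)^{1/3}\|L_t-\mu\|\le 10\,D^{2/3}\qquad a.s.
$$
\item[b.] If $\eps_t=\big(16ND/(t+1)\big)^{1/3}$, then $\EE\|L_t-\mu\|\le 8\,(ND/t)^{1/3}$ for every $t\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first check that $\nu_t\to\mu$. The eigenvalues of $P_t$ are nonnegative, and its Dirichlet form is $\eps_t\calE/\mu_t(\calS)$. By \eqref{osc} its spectral gap is at least $\gamma_t=\eps_t/(\rho(1+\eps_t))$. Moreover $\pi_t/\pi_{t+1}\le\eps_t/\eps_{t+1}\le1+1/t$. Thus $\chi_t=\sum_x\nu_t(x)^2/\pi_t(x)-1$ satisfies
$$
1+\chi_{t+1}\le(1+1/t)\big(1+(1-\gamma_t)\chi_t\big).
$$
Since $t\gamma_t\to\infty$, this yields $\chi_{t+1}\le(1-\gamma_t/2)\chi_t+o(\gamma_t)$ for large $t$, with $\sum_t\gamma_t=\infty$. Hence $\chi_t\to0$. As $\pi_t\to\mu$, we get $\nu_t\to\mu$.

Next, Lemma \ref{lem:poisson} gives the identity
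\begin{equation}\label{decomp}
\one_B-\mu(B)=\frac{g_B-P_mg_B}{\eps_m}+\frac{\eps_m\eta}{\mu_m}\big(\one_B-\mu(B)\big).
\end{equation}
Let $M^B$ be the martingale in \eqref{abel} for $g=g_B$ and $b_m=1/\eps_m$. Let $U_t$ be the sum $Z_t$ of Lemma \ref{lem:occupation} for $\lambda=\eta$ and $b_m=1$. We sum \eqref{decomp} along the trajectory and use $\osc g_B\le\rho\mu(B)$. Maximizing over $B$, or adding over the singletons, we obtain respectively
\begin{equation}\label{twobounds}
\Delta_t\le U_t+\max_B|M_t^B|+\frac{\rho}{\eps_{t-1}},\qquad
\Delta_t\le U_t+\frac12\sum_s|M_t^{\{s\}}|+\frac{\rho}{2\eps_{t-1}}.
\end{equation}
By \eqref{kernel}, $\langle M^B\rangle_t$ is at most the sum $Z_t$ corresponding to
\begin{equation}\label{bracket}
b_m=\eps_m^{-2},\qquad \lambda(x)=\sum_yc(x,y)\big(g_B(y)-g_B(x)\big)^2,\qquad\lambda(\calS)=2\calE(g_B).
\end{equation}

Consider case a. and put $\kappa=2D^{2/3}$. Then
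$$
\sum_{m<t}\eps_m\sim\frac32\kappa\varphi(t),\qquad
\sum_{m<t}\frac1{\eps_m}\sim\frac{3\,\varphi(t)^2}{4\kappa\log\log t}.
$$
Since $\calE(g_B)\le\kappa^3$, Lemma \ref{lem:occupation} shows that almost surely
$$
U_t\le\Big(\frac32+o(1)\Big)\kappa\varphi(t),\qquad
\langle M^B\rangle_t\le\Big(\frac32+o(1)\Big)\frac{\kappa^2\varphi(t)^2}{\log\log t}.
$$
Apply \eqref{freedman} to $M^B$ stopped at $T=2^i$, with
$$
x=2\kappa\varphi(T),\qquad V=\frac{8\kappa^2\varphi(T)^2}{5\log\log T},\qquad b=\frac{\rho}{\eps_{T-1}}.
$$
Here $bx=O(T)=o(V)$, so the bound is $i^{-5/4+o(1)}$, which is summable. Almost surely, therefore, $\max_{t\le2^i}|M_t^B|\le2\kappa\varphi(2^i)$ for all large $i$ and all $B$. The first inequality in \eqref{twobounds} gives
$$
\limsup_{t\to\infty}\frac{\Delta_t}{\varphi(t)}\le\Big(\frac32+2^{5/3}\Big)\kappa\le10\,D^{2/3}.
$$

In case b. put $z=\eps_{t-1}$, so that $\rho=tz^3$. Lemma \ref{lem:occupation} gives $\EE U_t\le t(\frac32z+z^3)$. Since $\calE(g_{\{s\}})\le\rho\mu(s)^2$, the same lemma applied to \eqref{bracket} gives
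$$
\EE\big(M_t^{\{s\}}\big)^2\le2\rho\mu(s)^2\Big(\frac tz+\frac\rho{z^2}\Big)=2\mu(s)^2t^2z^2(1+z^2).
$$
By the second inequality in \eqref{twobounds},
$$
\EE\|L_t-\mu\|\le z\Big(\frac32+z^2+\sqrt{\frac{1+z^2}2}+\frac z2\Big).
$$
This is at most $3z$ when $z\le1/3$, and the bound $3z$ is trivial otherwise. Finally $3\cdot16^{1/3}<8$.
\end{proof}

\begin{rem}\label{rem:CDS}
The chain of \cite[Theorem 1]{CDS} uses a single matrix during $[k^{5N},(k+1)^{5N})$. For large $k$ its invariant distribution is the mixture of $\mu$ and of the uniform distribution on $\calS_0$, with weights $1-1/k$ and $1/k$. Consecutive mixtures differ by $O(k^{-2})$, so the mixing estimate in that paper keeps $\nu_t$ within $o(1/k)$ of the current one. The chain is thus a sampler, and $\EE\|L_t-\mu\|\ge\EE L_t(\calS_0)\ge(1-o(1))\,t^{-1/(5N)}$.
\end{rem}

\subsection{Optimality among samplers}

We turn to item $(ii)$. An accurate sampler seldom visits $\calS_0$, and we show that its occupation times must then fluctuate. This is in the spirit of the kinetic uncertainty relation \cite{DB}, which bounds a variance from below in terms of a mean number of jumps. A variance bound is not enough for our purposes, since the variance might come from very unlikely trajectories.

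\begin{definition}
Let $X$ be a Markov chain on $\calS$, let $f_m:\calS\to\mathbb R$ be given functions, and let $p>0$. A \emph{$p$-track of length $n$} on $[u,v]$ consists of times $u=t_0<\dots<t_n=v$ and nodes $a_0,\dots,a_n$ such that, with $F_j=\sum_{m=t_{j-1}}^{t_j-1}f_m(X(m))$, each of the events
$$
\calA_j=\Big\{X(t_{j-1})=a_{j-1},\ X(t_j)=a_j,\ F_j\ge\frac{t_j-t_{j-1}}4\Big\},\qquad j=1,\dots,n,
$$
has probability at least $p$.
\end{definition}

\begin{lemma}\label{lem:fluct}
Suppose that there is a $p$-track of length $n\ge1$ on $[u,v]$. Put $F=F_1+\dots+F_n$ and $\gamma=(v-u)/4-\EE F$. Then
\begin{equation}\label{fluct1}
\gamma\le 9p^{-3/2}\sqrt{n+1}\;\EE|F-\EE F|.
\end{equation}
Moreover, if $\theta>0$ and $\Lambda=\log\EE e^{\theta(F-\EE F)}$, then
\begin{equation}\label{fluct2}
\theta\gamma\le\Lambda+\sqrt{2(n+1)\Lambda/p}.
\end{equation}
\end{lemma}

\begin{proof}
The event $\calA_0=\{X(u)=a_0\}$ also has probability at least $p$.

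For \eqref{fluct1} we may assume $\gamma>0$. Let $h_j(x)=\EE[F_{j+1}+\dots+F_n\mid X(t_j)=x]$, so that $h_n=0$, and put
$$
\xi_0=h_0(X(u))-\EE F,\qquad \xi_j=F_j+h_j(X(t_j))-h_{j-1}(X(t_{j-1})).
$$
By the Markov property these are martingale differences, with sum $F-\EE F$. On $\calA_j$ we have $\xi_j\ge d_j$, where
$$
d_0=h_0(a_0)-\EE F,\qquad d_j=\frac{t_j-t_{j-1}}4+h_j(a_j)-h_{j-1}(a_{j-1}).
$$
The numbers $d_j$ add up to $\gamma$, so $\sigma^2:=\sum_j(d_j^+)^2\ge\gamma^2/(n+1)$. The variable $Y=\sum_j(d_j^+)^2\one_{\calA_j}$ lies in $[0,\sigma^2]$ and has mean at least $p\sigma^2$. Hence $\PP(Y>p\sigma^2/2)\ge p/2$. Since $\sum_j\xi_j^2\ge Y$, inequality \eqref{burkholder} gives $(p/2)^{3/2}\sigma\le3\,\EE|F-\EE F|$, and \eqref{fluct1} follows.

For \eqref{fluct2}, take instead $h_j(x)=\log\EE[e^{\theta(F_{j+1}+\dots+F_n)}\mid X(t_j)=x]$ and
$$
\xi_0=h_0(X(u))-\log\EE e^{\theta F},\qquad \xi_j=\theta F_j+h_j(X(t_j))-h_{j-1}(X(t_{j-1})).
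$$
Now $\EE e^{\xi_j}=1$ for each $j$, and $\sum_j\EE\xi_j=-\Lambda$. As before, $\xi_j\ge d_j$ on $\calA_j$ for numbers $d_j$, whose sum is now $\theta\gamma-\Lambda$. Since $e^y-1-y\ge(y^+)^2/2$ for all real $y$,
\[
\Lambda=\sum_{j=0}^n\EE\big[e^{\xi_j}-1-\xi_j\big]\ge\frac p2\sum_{j=0}^n(d_j^+)^2\ge\frac{p\,\big((\theta\gamma-\Lambda)^+\big)^2}{2(n+1)}.\qedhere
\]
\end{proof}

For the rest of this subsection, $G[\calS_+]$ is not connected and $X$ is an arbitrary sampler. Fix a component $A$ of $G[\calS_+]$ with $\mu(A)\le1/2$, and let $f=\one_A-\mu(A)\one_{\calS_+}$. Then $|f|\le1$, $\osc f=1$, and $f$ has mean zero under $\mu$. Consequently
\begin{equation}\label{observables}
\Big|\sum_{m<t}f(X(m))\Big|\le\Delta_t,\qquad\sum_{m<t}\one_{\{X(m)\in\calS_0\}}\le\Delta_t.
\end{equation}

The tail $\sigma$-field of $X$ need not be trivial, so we shall condition on tail events. Let $\Omega_0$ be either the whole sample space, or a tail event of positive probability on which $L_t\to\mu$. Put $\QQ=\PP(\cdot\mid\Omega_0)$ and $z_t(x)=\PP(\Omega_0\mid X(t)=x)$, with $z_t(x)=0$ if $\nu_t(x)=0$. Define
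$$
H_t=\{s\in\calS_+:z_t(s)\ge1/2\},\qquad f_t=f\one_{H_t},
$$
$$
I_t=\one_{\{X(t)\in H_t,\ X(t+1)\notin H_{t+1}\}},\qquad e_t=\QQ(I_t=1).
$$
From now on, tracks refer to these functions $f_t$ and to the measure $\QQ$.

\begin{lemma}\label{lem:cond}
Under $\QQ$, the process $X$ is a Markov chain consistent with $G$, and almost surely $X(t)\in H_t\cup\calS_0$ for all large $t$. Moreover $e_t\to0$. For all large $t$, the set $H_t$ meets every component of $G[\calS_+]$, and
\begin{equation}\label{heavy}
\QQ(X(t)=s)\ge\mu_*/4,\qquad s\in H_t.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Omega_0$ is a tail event, $\PP(\Omega_0\mid X(0),\dots,X(t))=z_t(X(t))$. The $\QQ$-probability of a trajectory $(x_0,\dots,x_t)$ is therefore its $\PP$-probability times $z_t(x_t)/\PP(\Omega_0)$. This gives the Markov property, consistency and, since $\nu_t\to\mu$, inequality \eqref{heavy}.

By L\'evy's zero-one law, $z_t(X(t))\to\one_{\Omega_0}$ almost surely. Hence $\QQ$-almost surely $X(t)\in H_t\cup\calS_0$ for large $t$, and
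$$
e_t\le\frac{\nu_{t+1}(\calS_0)}{\PP(\Omega_0)}+\QQ\big(z_{t+1}(X(t+1))<1/2\big)\longrightarrow0.
$$

If $\Omega_0$ is the whole space, then $H_t=\calS_+$ for large $t$. Otherwise each component $C$ is visited infinitely often under $\QQ$, so it meets $H_t$ for arbitrarily large $t$. If $s\in C\cap H_t$ and $t$ is large, then $e_t<\mu_*/4$, and the event $\{X(t)=s,\ X(t+1)\in H_{t+1}\}$ has positive probability. On this event $X(t+1)\in C$, by consistency. Thus $C$ meets $H_{t+1}$ too.
\end{proof}

We shall repeatedly use the following observation. Given $w>0$, for large $u$ and any $v>u$ the interval $[u,v)$ can be cut into at most
\begin{equation}\label{cut}
1+\frac2w\sum_{m=u}^{v-1}e_m
\end{equation}
intervals, on each of which the $e_m$ add up to at most $w$. Indeed $e_m\le w/2$ for $m\ge u$. If the intervals are successively taken as long as possible, all but the last have sum greater than $w/2$.

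To capture the dependence on $D$ we use a specific family. An \emph{alternating path} is the path on $\calS=\{0,1,\dots,D\}$, $D\ge2$, together with a distribution $\mu$ whose support is the set of even nodes and which satisfies
$$
\mu(0)=\mu(2k)\ge0.49,\qquad\text{where }k=\lfloor D/2\rfloor.
$$
On such a path every sampler moves diffusively. To prove this we adapt the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}.

\begin{lemma}\label{lem:diffusive}
On an alternating path, $\QQ=\PP$ and $H_t=\calS_+$ for large $t$. For every $w>0$, all large $t$, and all $t'>t$ such that $\sum_{m=t}^{t'-1}e_m\le w$, one has
$$
\EE|X(t')-X(t)|\le3\sqrt w.
$$
\end{lemma}

\begin{proof}
The components of $G[\calS_+]$ are single nodes, so $H_t=\calS_+$ for large $t$ by Lemma \ref{lem:cond}. Hence $\PP(\Omega_0)=\lim_t\PP(z_t(X(t))\ge1/2)=1$.

Fix a small $\delta>0$. The constants in $O(\cdot)$ below depend only on $D$, $\mu$ and $w$. Take $t$ so large that $H_m=\calS_+$ and $\|\nu_m-\mu\|\le\delta^2$ for all $m\ge t$. By \eqref{cut} there are times $t=t_0<\dots<t_n=t'$, with $n=O(1/\delta)$, such that $\delta_j:=\sum_{m=t_{j-1}}^{t_j-1}e_m\le\delta$. Put
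$$
Y_j=X(t_j),\qquad\zeta_j=Y_j-Y_{j-1},\qquad J_j(x,y)=\PP(Y_{j-1}=x,\ Y_j=y).
$$

Call $m$ an \emph{exit} if $I_m=1$. The interval $[t_{j-1},t_j)$ contains an exit with probability at most $\delta_j$. Given that $X(m)=s\in\calS_+$ at a time $m$ of this interval, the probability of an exit in $[m,t_j)$ is at most $\delta/\nu_m(s)=O(\delta)$. By the strong Markov property at the first return to $\calS_+$ after an exit, the probability of two or more exits is $O(\delta^2)$. Outside an event of probability $O(\delta^2)$, therefore, $Y_{j-1}$ and $Y_j$ are even, $|\zeta_j|\le2$, and $\zeta_j=0$ unless there is an exit. In particular
\begin{equation}\label{steps}
\EE\zeta_j^2\le4\delta_j+O(\delta^2),\qquad J_j(x,y)=O(\delta)\quad\text{for }x\ne y.
\end{equation}
For every $x$,
$$
\PP(Y_{j-1}\le x<Y_j)-\PP(Y_j\le x<Y_{j-1})=\PP(Y_{j-1}\le x)-\PP(Y_j\le x)=O(\delta^2).
$$
For even $x$ the left side is $J_j(x,x+2)-J_j(x+2,x)+O(\delta^2)$. The off-diagonal entries of $J_j$ not of this form are $O(\delta^2)$. Thus $J_j(x,y)=J_j(y,x)+O(\delta^2)$ for all $x,y$.

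Let $\beta_j(x)=\EE[\zeta_j\mid Y_{j-1}=x]$ and $\hat\beta_j(x)=\EE[\zeta_j\mid Y_j=x]$. For even $x$, both $\beta_j(x)$ and $-\hat\beta_j(x)$ are equal to
$$
\frac1{\mu(x)}\sum_y(y-x)J_j(x,y)+O(\delta^2),
$$
which is $O(\delta)$. Consider $r_j=\beta_j(Y_{j-1})+\hat\beta_j(Y_j)$. It is $O(\delta^2)$ if $Y_{j-1}=Y_j$ is even. It is $O(\delta)$ if the two nodes are even and distinct, an event of probability $O(\delta)$. In the remaining case, of probability $O(\delta^2)$, it is $O(1)$. So $\EE|r_j|=O(\delta^2)$. Now write
$$
2(Y_n-Y_0)=\sum_j\big(\zeta_j-\beta_j(Y_{j-1})\big)+\sum_j\big(\zeta_j-\hat\beta_j(Y_j)\big)+\sum_jr_j.
$$
The terms of the first sum are orthogonal by the Markov property. So are those of the second, by the Markov property of the reversed sequence. In both sums the $j$th term has second moment at most $\EE\zeta_j^2$. By \eqref{steps},
$$
\EE|Y_n-Y_0|\le\sqrt{4w+O(\delta)}+O(\delta),
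$$
which is at most $3\sqrt w$ when $\delta$ is small enough.
\end{proof}

\begin{lemma}\label{lem:tracks}
For all large $u$ and all $v>u$, there is a $p$-track on $[u,v]$ of length at most $1+b\sum_{m=u}^{v-1}e_m$, where $p=\mu_*^2/4$ and $b=16/\mu_*$. On an alternating path, with $A=\{0\}$, the same holds with $p=1/4$ and $b=2\cdot10^4/k^2$.
\end{lemma}

\begin{proof}
In the general case choose the times $t_j$ by \eqref{cut} with $w=\mu_*/8$, and pick $a_0\in A\cap H_u$. Suppose that $a_{j-1}\in A\cap H_{t_{j-1}}$ has been chosen. By \eqref{heavy}, with $\QQ$-probability at least $\mu_*/8$ we have $X(t_{j-1})=a_{j-1}$ and $I_m=0$ throughout $[t_{j-1},t_j)$. On this event, consistency gives $X(m)\in A\cap H_m$ for $t_{j-1}\le m\le t_j$, whence $F_j\ge(t_j-t_{j-1})/2$. Since $|A|\le1/(2\mu_*)$, some $a_j\in A\cap H_{t_j}$ makes $\QQ(\calA_j)\ge\mu_*^2/4$.

On an alternating path, use \eqref{cut} with $w=(k/100)^2$ and take $a_j=0$ for all $j$. Let $u$ be large and $t_{j-1}\le m\le t_j$. Lemma \ref{lem:diffusive} gives
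$$
\PP\big(X(t_{j-1})=0,\ X(m)=2k\big)\le\frac{3\sqrt w}{2k}=0.015.
$$
Also $\nu_m(\{0,2k\})\ge0.975$, so $\PP(X(t_{j-1})=0,\ X(m)\ne0)\le0.04$. By Markov's inequality, the probability that $X(t_{j-1})=0$ and that more than a quarter of $[t_{j-1},t_j)$ is spent outside $0$ is at most $0.16$. If at least three quarters are spent at $0$, then $F_j\ge(t_j-t_{j-1})/4$. Therefore $\PP(\calA_j)\ge0.48-0.04-0.16>1/4$.
\end{proof}

\begin{theorem}\label{th:lower}
There is a universal constant $c_0>0$ with the following property. If $G[\calS_+]$ is not connected, then every sampler satisfies
\begin{equation}\label{loweras}
\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{1/3}\|L_t-\mu\|\ge c_0\,\mu_*\qquad a.s.
\end{equation}
and
\begin{equation}\label{lowermean}
\liminf_{t\to\infty}t^{1/3}\,\EE\|L_t-\mu\|\ge c_0\,\mu_*^{7/3}.
\end{equation}
On an alternating path, both right-hand sides can be replaced by $c_0D^{2/3}$.
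\end{theorem}

\begin{proof}
Let $p$ and $b$ be as in Lemma \ref{lem:tracks}. We prove \eqref{loweras} with right-hand side $(p/b)^{1/3}/40$, and \eqref{lowermean} with right-hand side $p\,b^{-1/3}/18$. Since $k\ge D/3$, all the assertions follow.

For \eqref{lowermean}, let $\Omega_0$ be the whole space. Fix a large $u$, so that $H_m=\calS_+$ and $f_m=f$ for $m\ge u$. Take $v=t$ and $R=\EE\Delta_t+u+1$. By \eqref{observables}, $\EE|F|\le R$ and $\sum_{m=u}^{t-1}e_m\le R$. Lemma \ref{lem:tracks} and \eqref{fluct1} give
$$
\frac{t-u}4\le R+18p^{-3/2}R\sqrt{2+bR}.
$$
Hence $R\to\infty$ and $\liminf_t R^3/t^2\ge p^3/(72^2b)$. This proves the claim, since $72^2<18^3$.

For \eqref{loweras}, let $a=(p/b)^{1/3}/40$, and suppose that the tail event
$$
\Omega_0=\Big\{\limsup_{t\to\infty}\Delta_t/\varphi(t)<a\Big\}
$$
has positive probability. We reach a contradiction in three steps.

\emph{Step 1: deviations have summable conditional probabilities.} Put $R_i=3a\varphi(2^{i+1})$. For $2^i\le t<2^{i+1}$, let $B_t$ be the event that for some $r\in(t,2^{i+1}]$
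$$
\Big|\sum_{m=t}^{r-1}f_m(X(m))\Big|\ge R_i\qquad\text{or}\qquad\sum_{m=t}^{r-1}I_m\ge R_i.
$$
By Lemma \ref{lem:cond}, $\QQ$-almost surely $f_m(X(m))=f(X(m))$ and $I_m\le\one_{\{X(m+1)\in\calS_0\}}$ for large $m$. By \eqref{observables}, for large $t$ the two quantities above are then at most $\Delta_r+\Delta_t$ and $\Delta_r+1$. Hence $\QQ$-almost surely only finitely many $B_t$ occur.

For large $i$ define
$$
q_i=\max\big\{\QQ(B_t\mid X(t)=s):\ 2^i\le t<2^{i+1},\ s\in H_t\big\},
$$
and let the maximum be attained at $(m_i,s_i)$. The event $B_{m_i}\cap\{X(m_i)=s_i\}$ is determined by time $m_{i+1}$. Its conditional probability given the history up to time $m_i$ is $q_i\one_{\{X(m_i)=s_i\}}$. By the conditional Borel--Cantelli lemma,
$$
\Sigma:=\sum_iq_i\one_{\{X(m_i)=s_i\}}<\infty\qquad\QQ\text{-a.s.}
$$
Choose $K$ with $\QQ(\Sigma>K)\le\mu_*/8$. By \eqref{heavy},
$$
K\ge\EE_\QQ\big[\Sigma\one_{\{\Sigma\le K\}}\big]\ge\frac{\mu_*}8\sum_iq_i.
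$$
Thus $q_i\le1/i$ for infinitely many $i$.

\emph{Step 2: an exponential moment.} Fix a large $i$ with $q_i\le1/i$. Put $T=2^i$, $R=R_i+1$ and $F=\sum_{m=T}^{2T-1}f_m(X(m))$. We claim that
\begin{equation}\label{tails}
\QQ(|F|\ge jR)\le i^{-j},\qquad\QQ\Big(\sum_{m=T}^{2T-1}I_m\ge jR\Big)\le i^{-j},\qquad j=0,1,2,\dots
\end{equation}
Set $\tau_0=T$. Let $\sigma_j$ be the first $m\in[\tau_{j-1},2T)$ with $X(m)\in H_m$. Let $\tau_j$ be the first $r\in(\sigma_j,2T]$ with $|\sum_{m=\sigma_j}^{r-1}f_m(X(m))|\ge R_i$. These times are infinite when they do not exist. The strong Markov property at the times $\sigma_j$ gives $\QQ(\tau_j<\infty)\le q_i^j$.

The terms of $F$ with $\tau_{j-1}\le m<\sigma_j$ vanish, and those with $\sigma_j\le m<\tau_j\wedge2T$ have a sum of absolute value less than $R$. So $|F|\ge jR$ forces $\tau_j<\infty$, which proves the first bound in \eqref{tails}. The second is proved in the same way, since $I_m$ also vanishes when $X(m)\notin H_m$.

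From \eqref{tails} we get $\EE_\QQ|F|\le2R$ and $\sum_{m=T}^{2T-1}e_m\le2R$. With $\theta=(\log i)/(2R)$ and $i\ge4$ we also get
$$
\EE_\QQ e^{\theta F}\le\sum_{j\ge0}i^{(j+1)/2}\,i^{-j}\le2\sqrt i,
\qquad\text{hence}\qquad
\log\EE_\QQ e^{\theta(F-\EE_\QQ F)}\le2\log i.
$$

\emph{Step 3: comparison with a track.} Lemma \ref{lem:tracks} provides a $p$-track on $[T,2T]$ of length at most $1+2bR$. Applying \eqref{fluct2} under $\QQ$, we find
$$
\frac T4\le6R+4R\sqrt{\frac{2+2bR}{p\log i}}.
$$
Let $i\to\infty$ through the values with $q_i\le1/i$. Then $R=o(T)$ and $R^3\sim108\,a^3T^2\log i$. It follows that $1/16\le32\cdot108\,a^3b/p$, that is, $a^3\ge p/(55296\,b)$. This contradicts $a^3=p/(64000\,b)$.
\end{proof}

\subsection{Processes that are not samplers}

The next result covers items $(iii)$ and $(iv)$. It shows that Theorem \ref{th:lower} needs both the Markov property on $\calS$ and the condition $\nu_t\to\mu$. The schedule in part b. imitates exhaustive service in polling systems (see \cite{takagi}). Part c. uses a random sequence with exact marginals and bounded discrepancy. Such sequences are known from randomized apportionment \cite{GPP}; we construct the weak version that we need.

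\begin{theorem}\label{th:sqrt}
Let $G[\calS_+]$ have components $C_1,\dots,C_q$, with $q\ge2$, and put $\alpha_i=\mu(C_i)$.
\begin{itemize}
\item[a.] Split $\calS_+$ into nonempty sets $A$ and $B$ at distance $d+1\ge2$ in $G$, and let $\alpha=\mu(A)$. Every process consistent with $G$ satisfies
$$
\limsup_{t\to\infty}\sqrt t\,\|L_t-\mu\|\ge2\sqrt{d\,\alpha(1-\alpha)}\qquad a.s.
$$
\item[b.] Suppose that a closed walk in $G$ meets every $C_i$ and makes $\ell$ visits to $\calS_0$. There are transition matrices which, from any initial distribution, define a Markov chain consistent with $G$ such that
$$
\lim_{t\to\infty}\sqrt t\,\|L_t-\mu\|=\sqrt{\ell\,\Big(1-\sum_i\alpha_i^2\Big)}\qquad a.s.
$$
When $q=2$ one can take $\ell=2d$, so the constant in part a. is attained.
\item[c.] There is a process $X$ consistent with $G$, which is a function of a nonhomogeneous Markov chain on a finite set, such that $\nu_t\to\mu$ and $\|L_t-\mu\|=O(t^{-1/2})$ almost surely.
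\end{itemize}
\end{theorem}

\begin{proof}
For part a., fix a consistent trajectory and $c>0$ such that $\Delta_t\le c\sqrt t$ for large $t$. Put $x_t=t(\alpha-L_t(A))$ and $y_t=t(1-\alpha-L_t(B))$. Then $W_t=x_t+y_t$ is the number of visits to $\calS_0$ before time $t$. Let $w=\liminf_tW_t/\sqrt t\in[0,c]$. Both $x_t$ and $y_t$ are eventually at most $c\sqrt t$, and hence at least $(w-c-o(1))\sqrt t$.

Both sets are visited infinitely often. Let $\sigma_1$ be the first visit to $A$, $\tau_n$ the first visit to $B$ after $\sigma_n$, and $\sigma_{n+1}$ the first visit to $A$ after $\tau_n$. Then
$$
(1-\alpha)(\tau_n-\sigma_n)=y_{\tau_n}-y_{\sigma_n},\qquad\alpha(\sigma_{n+1}-\tau_n)=x_{\sigma_{n+1}}-x_{\tau_n},
$$
and both quantities are at most $(2c-w+o(1))\sqrt{\sigma_{n+1}}$. With $K=(2c-w)/(\alpha(1-\alpha))$ we obtain $\sigma_{n+1}-\sigma_n\le(K+o(1))\sqrt{\sigma_{n+1}}$. It follows that $\sigma_{n+1}/\sigma_n\to1$ and $\sqrt{\sigma_n}\le(K/2+o(1))n$.

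Each passage between $A$ and $B$ includes at least $d$ visits to $\calS_0$. So $W_t\ge2d(n-1)$ for $\sigma_n\le t<\sigma_{n+1}$, which gives $w\ge4d/K$. Therefore
$$
4d\,\alpha(1-\alpha)\le w(2c-w)\le c^2.
$$

For part b. it suffices to build one deterministic trajectory. Indeed, deterministic transitions can bring every node to its starting point in $D$ steps and then follow it. On the closed walk, mark one position in each component, and number the components in the order of the marks. Put
$$
a_i=\sum_{h>i}\alpha_h,\qquad\kappa=\frac{\ell}{1-\sum_i\alpha_i^2},\qquad\text{so that}\quad2\kappa\sum_i\alpha_ia_i=\ell.
$$
The trajectory runs around the closed walk forever. In lap $n\ge1$ it stops at the mark of $C_i$ and performs $r_n=\lceil\sqrt n\rceil$ sweeps. A sweep follows a fixed closed walk in $C_i$ through all its nodes, and pauses once at each of them. In sweep $j$, the pause at $s$ lasts until the total number of visits to $s$ is at least
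$$
\kappa\mu(s)\,(n+j/r_n-a_i)^2.
$$
Consecutive quotas for $s$ differ by an amount of order $\sqrt n$, while $s$ receives $O(1)$ visits between two of its pauses. Hence each pause ends with the quota exceeded by $O(1)$.

Let $t$ be a time in sweep $j$ of $C_i$ in lap $n$, and put $\theta=j/r_n$. Every time is within $O(1)$ of such a $t$. For $s\in C_h$,
$$
tL_t(s)=\kappa\mu(s)(n^2+2n\lambda_h)+O(\sqrt n),\qquad
\lambda_h=\begin{cases}1-a_h,&h<i,\\ \theta-a_i,&h=i,\\ -a_h,&h>i.\end{cases}
$$
Also $tL_t(\calS_0)=\ell n+O(1)$. Adding these counts, we obtain
$$
t=\kappa(n^2+2n\lambda)+O(\sqrt n),\qquad\lambda=\sum_{h<i}\alpha_h+\theta\alpha_i.
$$
We have $\lambda_h\le\lambda$ for all $h$; for $h=i$ this follows from $\theta-a_i\le\theta(1-a_i)\le\lambda$. Thus $t(L_t(s)-\mu(s))^+=O(\sqrt n)$ for every $s\in\calS_+$, and
$$
\Delta_t=t\sum_{s\in\calS}(L_t(s)-\mu(s))^+=\ell n+O(\sqrt n)\sim\ell\sqrt{t/\kappa},
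$$
as required. When $q=2$, go back and forth along a shortest path between $C_1$ and $C_2$.

For part c. we first construct random nodes $\xi_1,\xi_2,\dots$, each with law $\mu$, whose counts $V_n(s)=|\{m\le n:\xi_m=s\}|$ satisfy $|V_n(s)-n\mu(s)|\le|\calS_+|$. We use induction on $|\calS_+|$, the case of a point mass being trivial. Pick $s\in\calS_+$ and let $(\xi_n')$ be such a sequence for $\mu$ conditioned on $\calS\setminus\{s\}$. Take an independent $U$, uniform on $[0,1)$, and let $k_n=\lfloor U+n(1-\mu(s))\rfloor$. Set $\xi_n=s$ if $k_n=k_{n-1}$, and $\xi_n=\xi'_{k_n}$ otherwise. Then $\xi_n$ has law $\mu$, and the bound on the discrepancy increases by at most one.

Both properties depend only on the laws of the pairs $(V_{n-1},V_n)$. We may therefore replace $(V_n)$ by the Markov chain with the same pair laws, and read $\xi_n$ from its increments.

For each pair of nodes $x,y$, fix a consistent trajectory $\gamma_{x,y}(0),\dots,\gamma_{x,y}(D)$ from $x$ to $y$. Let the variables $U_n$ be uniform on $\{0,\dots,\lceil n^{1/3}\rceil-1\}$, independent of each other and of $(V_n)$. Divide time into epochs $n=2,3,\dots$ of length $n+D$. At instant $j\in\{0,\dots,n+D-1\}$ of epoch $n$, let the process be at
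$$
\gamma_{\xi_{n-1},\xi_n}\big((j-U_n)^+\wedge D\big).
$$
This process is consistent with $G$. It is a function of the vector
$$
\big(V_n-\lfloor n\mu\rfloor,\ \xi_{n-1},\ \xi_n,\ (j-U_n)^+\wedge D\big),
$$
which takes finitely many values. The vector is a Markov chain: within an epoch its last coordinate leaves $0$ with a probability that depends only on time, and then moves deterministically.

Except with probability at most $Dn^{-1/3}$, the position is $\xi_{n-1}$ or $\xi_n$, and $U_n$ alone decides which. Hence $\|\nu_t-\mu\|\le Dn^{-1/3}$ during epoch $n$.

Finally fix $s\in\calS$ and put $\chi_m=\one_{\{\xi_m=s\}}$. Epoch $m$ contains $m\chi_m+U_m(\chi_{m-1}-\chi_m)+O(1)$ visits to $s$. Summation by parts gives
$$
\sum_{m=2}^nm(\chi_m-\mu(s))=O(n),\qquad\sum_{m=2}^n(\EE U_m)(\chi_{m-1}-\chi_m)=O(n^{1/3}).
$$
Since $\sum_m\mathrm{Var}(U_m)/m^2<\infty$, Kolmogorov's strong law, applied conditionally on $(V_n)$, shows that $\sum_{m=2}^n(U_m-\EE U_m)(\chi_{m-1}-\chi_m)=o(n)$ almost surely. During epoch $n$ we have $t=n^2/2+O(n)$, and so $\Delta_t=O(n)=O(\sqrt t)$.
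\end{proof}

\begin{example}
Take the path on four nodes with mass $1/2$ at each end, as in \cite[Example 1]{CDS}. The chain of \cite[Theorem 1]{CDS} has mean error at least of order $t^{-1/20}$. Among samplers, the best order is $t^{-1/3}$ in mean and $(\log\log t/t)^{1/3}$ almost surely. Among all consistent processes, the least possible value of $\limsup_t\sqrt t\,\|L_t-\mu\|$ is $\sqrt2$. In Theorem \ref{th:sqrt} part c., the sequence $(\xi_n)$ simply alternates between the two ends, and the process only has to remember its current destination. One bit of memory thus lowers the error to $O(t^{-1/2})$ while keeping $\nu_t\to\mu$.
\end{example}

\subsection{A remark on product graphs}

The almost sure bound of Theorem \ref{th:upper} depends on the graph only through its diameter. The diameter of a strong product $G_1\boxtimes\dots\boxtimes G_r$ is the largest diameter of a factor. On the product graphs of \cite[Theorem 3]{CDS}, the constant in that bound therefore does not grow with $r$, and the target need not be a product distribution. The statement is asymptotic, however, and our chain does not split into independent coordinates as theirs does.

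\section{Conclusions}

For a target with disconnected support, the convergence established by Cerqueti and De Santis can be achieved by a sampler with error $O((D^2\log\log t/t)^{1/3})$. The order in $t$ is optimal for every such target, and the order in $D$ is optimal in the worst case. The exponent $1/3$ comes from requiring both the Markov property on the nodes and the convergence of the law. Under either requirement alone, or under neither, the optimal exponent is $1/2$.

We have not determined the best constant in the cube-root rate for a given graph and target. In the square-root rate we have found it only when the support has two components.

\end{document}
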